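# The Exact Exponential Price of Unbiased Q-Values in Private Fully Decentralized Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In networked multi-agent reinforcement learning (MARL), an eavesdropper can infer private rewards from the agents' messages. DP-*QD*-Learning perturbs these messages and aims at Q-values centered at the optimum $Q^*$ with small variance, but its privacy guarantee covers one round. We determine how much of this accuracy can be kept when the whole transcript must satisfy pure $\epsilon$-differential privacy. Fix any known finite discounted Markov decision process with at least two actions, and let $N$ agents have private rewards in $[0,1]$ and no shared secrets. Over all interactive algorithms, the least worst-case root-mean-square error of an unbiased estimate of $Q^*$ is $(\sec\theta)^N/N$ up to polylogarithmic factors, where $\tan\theta-\theta=\pi/(e^\epsilon-1)$. One randomized angle per agent attains it. We also find, up to constants, the least bias at every error level from order $N^{-1/2}$ to any exponential of smaller base. Finally, unbiased estimation with vanishing error becomes possible at a privacy budget of $(\frac32+o(1))\log N$.**

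***Index Terms*—Multi-agent Reinforcement Learning, Differential Privacy, Unbiased Estimation, Lower Bounds**

## I. Introduction

Fully decentralized MARL lets a team optimize its average reward although each member observes only its own. In *QD*-learning [2], agents do so by exchanging Q-values with their neighbors. These messages expose the rewards to anyone who listens.

Qiao, Zhang, Zhang, Xiao and Chen [1] respond with DP-*QD*-Learning, which adds Laplace noise of scale $sq^t$, $q<1$, in round $t$. Their accuracy theorems state that the network average has limiting expectation $Q^*$, and bound its variance. Their privacy theorem covers a single round, at level $\delta/(sq^t)$ for a change of size $\delta$. The natural improvement would keep the accuracy statement and protect all rounds together.

Two comparisons make this look plausible. Private average consensus can be unbiased with error $O(N^{-1/2})$ [3]. A trusted center that knows the mean rewards can release $Q^*$ without bias and with error $O(1/N)$. However, $Q^*$ is a maximum of linear functions of the average reward, so it has a corner wherever optimal policies tie. Reproducing a corner requires arbitrarily high frequencies. We show that each agent's privacy damps these frequencies by a fixed factor, however the agents interact.

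Our contributions are threefold. They concern a fixed, known, finite MDP with at least two actions, rewards in $[0,1]$, and pure differential privacy of the whole transcript.

1) We prove that the least error of an unbiased algorithm is $(\sec\theta)^N/N$ up to polylogarithmic factors. The lower bound allows unlimited interaction, and a non-interactive algorithm matches it. The base depends only on $\epsilon$ and is about $3.24$ at $\epsilon=1$.

2) We show that the least bias at error $K/\sqrt N$ is of order $1/\sqrt{N\log K}$, for $K$ between a large constant and $\lambda^N$ with any fixed $1<\lambda<\sec\theta$.

3) We locate the budget needed for zero bias and vanishing error at $(\frac32+o(1))\log N$. For $N\ge3$, we also show that a privacy level proportional to $\delta$, the form obtained in [1], rules out zero bias with bounded error if it holds for the whole transcript.

*Notation:* Agents are indexed by $j$, and $\mathrm i$ is the imaginary unit. The norm $\|\cdot\|$ of a vector is the maximum norm. A law $\nu$ has characteristic function $\varphi_\nu$. Positive constants $c,C$ may change from line to line. They may depend on fixed parameters, but never on $N$ or the algorithm.

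## II. Related Works

### A. Networked MARL and Maximization Bias

Private consensus cannot converge to the exact average, but it can be unbiased [3]. Reward privacy is studied for Q-learning in [4] and for networked agents in [1].

Without privacy, the bias caused by maximizing noisy values is well known [5]. When no unbiased estimator exists, removing bias typically drives the variance to infinity [6]. In our setting unbiased algorithms do exist, and the question is their cost. The upper bound in Theorem V.3 follows the method of estimating a smooth approximation without bias [7], [8].

### B. Differential Privacy

Calmon et al. [9] remove the bias of smooth functions of a Laplace release. The closest result to ours is by Hillebrand, Imola, Pagh and Sejer [10], who treat discrete Laplace noise on integer data. Their Proposition 8 shows that, for $\epsilon\le1$, the unbiased estimator of a threshold of a sum of $N$ inputs has variance $e^{\Omega(N)}$. That bound concerns one mechanism. Ours covers every interactive algorithm and identifies the optimal base.

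Kairouz, Oh and Viswanath [11] prove that randomized response is optimal among interactive protocols when each party holds one bit. Such inputs cannot give our base (Remark 2). We use the standard fact that independent inputs stay independent given the transcript [11]. Fourier analysis of inputs conditioned on a private transcript goes back at least to [12].

Our algorithm combines three known tools: random Fourier features [13], the Poisson estimator [14], and the PrivUnit randomizer [15] on the circle. PrivUnit is optimal for non-interactive unbiased mean estimation on the sphere [16]. To our knowledge, the exponential rate, the private bias–error trade-off and the budget threshold proved here are new.

## III. Preliminaries

### A. Networked Markov Decision Process

Fix finite sets $\mathcal S$ and $\mathcal A$ with $|\mathcal A|\ge2$, a known transition kernel $P$, and a discount $\gamma\in(0,1)$. Put $d=|\mathcal S||\mathcal A|$ and $k=|\mathcal A|^{|\mathcal S|}$. The $N$ agents communicate over a connected graph. They observe a common trajectory, generated by a public behavior policy that almost surely visits every state-action pair infinitely often.

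At each step, agent $j$ receives an independently drawn private reward in $[0,1]$, whose law depends on $j$ and the current pair. These laws are the *input*. Let $r_j\in[0,1]^d$ be the table of agent $j$'s mean rewards. Its rewards on the $l$-th visit to each pair form a sample table $\hat r_{j,l}$. The sample tables are independent, with $\mathbb E\hat r_{j,l}=r_j$.

The target is $Q^*=F(\bar r)$, where $\bar r=\frac1N\sum_jr_j$ and

$$F_{s,a}(r)=\max_\pi\langle\mu^\pi_{s,a},r\rangle,\qquad r\in\mathbb R^d. \tag{1}$$

Here $\pi$ ranges over the $k$ deterministic stationary policies. The vector $\mu^\pi_{s,a}$ counts expected discounted visits when starting from $(s,a)$ and then following $\pi$. Its entries sum to $1/(1-\gamma)$, so $F$ is Lipschitz.

**Definition 1.** *An algorithm uses a public seed $U_0$, which includes the trajectory, and private seeds $U_j$, which include the reward noise. All seeds are independent. Each message of agent $j$ is a function of its input, $U_j$, $U_0$ and earlier messages. The transcript $T$ consists of $U_0$ and all messages, over finitely or countably many rounds. Agent $j$ outputs a table $Q^j$ that is a function of $T$, its input and $U_j$. All spaces are standard Borel and all maps are measurable.*

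Thus outputs need not be published. With $\bar Q=\frac1N\sum_jQ^j$ and suprema taken over inputs, the bias and errors are

$$B=\sup\|\mathbb E\bar Q-Q^*\|,\qquad R_q=\sup\max_{j,s,a}\big(\mathbb E|Q^j_{s,a}-Q^*_{s,a}|^q\big)^{1/q}.$$

We consider algorithms with $R_1<\infty$. Since $R_1\le R_2$, we prove lower bounds for $R_1$ and upper bounds for $R_2$.

### B. Differential Privacy

**Definition 2.** *Let $\delta\in(0,1]$. An algorithm is $\epsilon$-private at distance $\delta$ if*

$$\mathbb P(T\in O\mid\mathcal D)\le e^\epsilon\,\mathbb P(T\in O\mid\mathcal D') \tag{2}$$

*for all events $O$ and all inputs $\mathcal D,\mathcal D'$ with deterministic rewards that differ in one entry of one agent's table by at most $\delta$. It is fully $\epsilon$-private if (2) holds whenever the inputs differ arbitrarily in one agent.*

Our lower bounds assume only the first property, and our algorithms have the second.

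Let $\theta\in(0,\pi/2)$ be the unique solution of

$$\tan\theta-\theta=\frac{\pi}{e^\epsilon-1},\qquad\text{and put}\quad m=\cos\theta. \tag{3}$$

Let $W$ be an angle in $[-\pi,\pi]$ whose density is proportional to $e^\epsilon$ on $[-\theta,\theta]$ and to $1$ elsewhere. Adding $W$ modulo $2\pi$ to any angle is $\epsilon$-differentially private. By (3),

$$\mathbb Ee^{\mathrm iW}=\frac{(e^\epsilon-1)\sin\theta}{\pi+(e^\epsilon-1)\theta}=m. \tag{4}$$

## IV. Unbiased Differentially Private Q-Values

A plane wave in $\bar r$ is a product of $N$ factors, each depending on one agent. We therefore write $F$ as a mixture of plane waves. Fix a smooth compactly supported real function $\chi_0$ equal to $1$ on $[0,1]^d$, and put $g=\chi_0F$. The next lemma is proved in Section VII.

**Lemma 1.** *We have $g(r)=\int\hat g(\xi)e^{\mathrm i\langle\xi,r\rangle}d\xi$ with $\int\|\hat g\|<\infty$. For $\Lambda\ge2$,*

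$$\int_{\|\xi\|_1>\Lambda}\|\hat g(\xi)\|\,d\xi\le C(\log\Lambda)^k/\Lambda .$$

Choose $u_0>0$ such that $e^{-u}+2m^{-2}\sinh u\le1/m$ on $[0,u_0]$. For $\xi\ne0$ put $u=\|\xi\|_1/N$. Let $n=u$ if $u\le u_0$, and $n=N^2u^2$ otherwise. Define

$$v(\xi)^2=\Big(e^{-n}+\frac{e^{u^2/n}-e^{-n}}{m^2}\Big)^N\le\begin{cases}m^{-N},&u\le u_0,\\ e^{1/N}m^{-2N},&u>u_0.\end{cases} \tag{5}$$

Let $V=\int\|\hat g\|v$, and let $f=\|\hat g\|v/V$ be the corresponding probability density.

**Algorithm 1** Private Phase Estimation of $Q^*$

1. Publicly draw $\xi\sim f$ and independent $L_1,\dots,L_N\sim\mathrm{Poisson}(n)$. Put $\sigma=(1+u^2/n^2)^{1/2}$.
2. Each agent with $L_j>0$ waits for $L_j$ sample tables and computes the following point of the closed unit disc:
$$\zeta_j=\sigma^{-L_j}\prod_{l=1}^{L_j}\Big(1+\frac{\mathrm i\langle\xi,\hat r_{j,l}\rangle}{Nn}\Big).$$
3. It sets $\Phi_j=\arg\zeta_j$ with probability $(1+|\zeta_j|)/2$, and $\Phi_j=\arg\zeta_j+\pi$ otherwise.
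4. It sends $Y_j=\Phi_j+W_j \bmod 2\pi$, where $W_j$ is a private copy of $W$. The angles are relayed through the graph.
5. Every agent computes $Z=\prod_{j:L_j>0}\big(\sigma^{L_j}e^{\mathrm iY_j}/m\big)$.
6. Every agent outputs $\mathrm{Re}\big(\hat g(\xi)Z/f(\xi)\big)$.

**Remark 1.** *The Poisson product removes the bias that an empirical mean would introduce. The algorithm serves to show that the lower bound is tight. We claim no bound on its expected running time.*

## V. Theoretical Results

### A. Convergence Analysis

**Theorem V.1 (Exact unbiasedness).** *Fix the MDP and $\epsilon>0$, and let $N\ge2$. Algorithm 1 is fully $\epsilon$-private and almost surely reaches consensus in finite time. It has $B=0$ and*

$$R_2\le C\,\frac{(\log N)^k}{N}\,m^{-N}.$$

*Proof.* Each agent releases at most one angle that depends on its rewards, at a time determined by public data. The density of this angle changes by a factor of at most $e^\epsilon$ when those rewards change. This proves privacy. All $L_j$ are finite, so the agents finish almost surely, with the same table.

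Condition on $\xi$. Step 3 and (4) give $\mathbb E[e^{\mathrm iY_j}/m\mid\zeta_j,L_j]=\zeta_j$. Agent $j$'s factor in $Z$, taken to be $1$ if $L_j=0$, therefore has mean

$$\mathbb E\Big(1+\frac{\mathrm i\langle\xi,r_j\rangle}{Nn}\Big)^{L_j}=e^{\mathrm i\langle\xi,r_j\rangle/N}.$$

Since $\mathbb E\sigma^{2L_j}=e^{u^2/n}$, its second absolute moment is $e^{-n}+(e^{u^2/n}-e^{-n})/m^2$. The factors are independent, so for any choice of $n>0$,

$$\mathbb E[Z\mid\xi]=e^{\mathrm i\langle\xi,\bar r\rangle},\qquad\mathbb E[|Z|^2\mid\xi]=v(\xi)^2. \tag{6}$$

Each output entry thus has second moment at most $\int\|\hat g\|^2v^2/f=V^2$. By Fubini's theorem the output has mean $g(\bar r)=Q^*$, so $R_2\le V$. Splitting the integral at $\|\xi\|_1=u_0N$ and using (5) and Lemma 1 gives

$$V\le Cm^{-N/2}+Cm^{-N}(\log N)^k/N .$$

The first term is at most a constant times the second. □

### B. The Accuracy Analysis

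All our lower bounds follow from one inequality. Let $\nu_0$ be the law of a sum of independent variables uniform on $[-\frac1{2l^2},\frac1{2l^2}]$, $l\ge1$. It is supported in $[-1,1]$. Let $\mathcal P_\epsilon$ consist of the laws

$$d\nu=h\,d\nu_0/\bar h,\qquad1\le h\le e^\epsilon,\quad\bar h=\int h\,d\nu_0 .$$

This class will contain the eavesdropper's posterior for each agent. Define

$$J(\Omega)=\sup_{\nu\in\mathcal P_\epsilon}\int_\Omega^{2\Omega}|\varphi_\nu(\omega)|^{N-1}d\omega,\qquad\Omega_N=100\log^2N .$$

The next two lemmas are proved in Sections VIII and IX.

**Lemma 2.** *There are $c_1,C_1>0$, depending only on the MDP, such that the following holds. If $N\ge3$ and $\Omega\ge C_1/\sqrt N$, every algorithm that is $\epsilon$-private at distance $\delta$ satisfies*

$$B+(1+\sqrt NR_1)\,J(\Omega)\ge\frac{c_1\delta}{N\Omega}. \tag{7}$$

**Lemma 3.** *For $\nu\in\mathcal P_\epsilon$ and $\omega>0$:*

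*(a) $|\varphi_\nu(\omega)|\le m+4e^\epsilon2^{-\sqrt\omega/2}$.*

*(b) $|\varphi_\nu(\omega)|\le\exp(-c_\epsilon\min\{\omega^2,1\})$, where $c_\epsilon>0$ depends only on $\epsilon$.*

*(c) For fixed $\epsilon$ and large $N$, $J(\Omega_N)\le Cm^N/\sqrt N$.*

**Theorem V.2 (The price of unbiasedness).** *Fix the MDP, $\epsilon>0$ and $\delta\in(0,1]$. For large $N$, every algorithm that is $\epsilon$-private at distance $\delta$ satisfies*

$$B+m^NR_1\ge\frac{c}{N\log^2N}.$$

*Hence the least $R_1$ and the least $R_2$ of an unbiased algorithm both equal $m^{-N}/N$ up to polylogarithmic factors, under either notion of privacy.*

*Proof.* Lemma 2 at $\Omega_N$ and Lemma 3(c) give

$$B+Cm^N(N^{-1/2}+R_1)\ge c/(N\log^2N).$$

For large $N$, the term $Cm^NN^{-1/2}$ is less than half the right side. The matching upper bound is Theorem V.1. □

**Remark 2.** *Suppose each agent has only two possible deterministic tables. Randomized response then estimates $e^{\mathrm i\langle\xi,r_j\rangle/N}$ without bias and with modulus at most $\coth(\epsilon/2)$. Lemma 1 gives error $O(\coth^N(\epsilon/2))$. At $\epsilon=1$ this base is about $2.16$, while $1/m\approx3.24$. So Theorem V.2 cannot be obtained by restricting to one-bit inputs.*

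**Remark 3.** *The theorem also covers unbiasedness in the limit, as in [1]. Suppose the iterates have $R_1\le R$ at all large times, and their bias tends to zero on each input. Dominated convergence in (11) below gives (7) with $0$ and $R$ in place of $B$ and $R_1$. Our bounds concern moments, and hence Chebyshev radii such as the one in [1]. They do not bound quantiles.*

We next determine what is possible at smaller errors.

**Theorem V.3 (Bias–error trade-off).** *Fix the MDP, $\epsilon$, $\delta$ and $\lambda\in(1,1/m)$. There is $K_0\ge2$ such that, for large $N$ and $K_0\le K\le\lambda^N$:*

*(i) Every algorithm that is $\epsilon$-private at distance $\delta$ and has $R_1\le K/\sqrt N$ has $B\ge c/\sqrt{N\log K}$.*

*(ii) Some fully $\epsilon$-private algorithm has $R_2\le K/\sqrt N$ and $B\le C/\sqrt{N\log K}$.*

*The constants do not depend on $K$.*

*Proof.* (i) Put $\Omega=A\sqrt{(\log K)/N}$ for a large constant $A$. Suppose first that $\Omega\le1$. Lemma 3(b) gives $J(\Omega)\le\Omega K^{-c_\epsilon A^2/2}$. If $A$ is large enough, then for all $K\ge2$,

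$$N\Omega(1+K)J(\Omega)\le2A^2K^{1-c_\epsilon A^2/2}\log K\le c_1\delta/2 .$$

Now (7) yields $B\ge c_1\delta/(2N\Omega)$, as required.

If $\Omega>1$, then $\log K>N/A^2$, and it suffices to prove $B\ge c/N$. Choose a constant $\Omega'$ with $m+4e^\epsilon2^{-\sqrt{\Omega'}/2}<1/\lambda$. By Lemma 3(a), $(1+K)J(\Omega')$ is exponentially small in $N$. Applying (7) at $\Omega'$ gives the claim.

(ii) Each agent publishes the mean of $N$ sample tables, with independent Laplace noise of scale $b=d/\epsilon$ in each entry. This is fully $\epsilon$-private. Let $Y$ be the average of the releases, and let $\hat r$ be the same average without the noise. Then

$$\mathbb E\|\hat r-\bar r\|^2\le C/N^2,\qquad\mathbb E\|Y-\bar r\|^2\le C/N. \tag{8}$$

Fix a real Schwartz function $\kappa$ with integral $1$ and spectrum in $[-1,1]^d$. Let $F_\Lambda$ be the convolution of $F$ with $\Lambda^d\kappa(\Lambda\,\cdot)$. Since $F$ is Lipschitz, $\|F_\Lambda-F\|\le C/\Lambda$ everywhere. The agents output $H(Y)$, where

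$$H=\prod_{l=1}^d\Big(1-\frac{b^2}{N^2}\partial_l^2\Big)^NF_\Lambda,\qquad\Lambda^2=\frac{N\log K}{2db^2}.$$

The operator $1-\beta^2\partial^2$ inverts convolution with the Laplace density of scale $\beta$, as two integrations by parts show (see also [9]). Each entry of $Y-\hat r$ is a sum of $N$ Laplace variables of scale $b/N$. Hence $\mathbb E[H(Y)\mid\hat r]=F_\Lambda(\hat r)$, and $B\le C/\Lambda+C/N$. This is the claimed bias because $\log K\le N\log\lambda$.

The first derivatives of $F_\Lambda$ are bounded by a constant and have spectrum in $[-\Lambda,\Lambda]^d$. By Bernstein's inequality, each further derivative multiplies the bound by at most $\Lambda$. Expanding the product gives

$$\|H-F_\Lambda\|\le\frac C\Lambda\Big(1+\frac{b^2\Lambda^2}{N^2}\Big)^{Nd}\le\frac{C\sqrt K}{\Lambda}.$$

With (8), we obtain $R_2\le C\sqrt{K/N}\le K/\sqrt N$ for $K\ge K_0$. □

Thus an error of $\lambda^N$ still leaves a bias of order $1/N$ for every $1<\lambda<1/m$. For every $\lambda>1/m$ and large $N$, it allows zero bias.

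### C. Privacy Analysis

We now let the budget grow with $N$.

**Theorem V.4 (Budget threshold).** *Fix the MDP, $\delta\in(0,1]$ and $\eta\in(0,\frac32)$.*

*(i) If $\epsilon\le(\frac32-\eta)\log N$ and $N$ is large, every unbiased algorithm that is $\epsilon$-private at distance $\delta$ has $R_1\ge\exp(cN^{2\eta/3})$.*

*(ii) If $\epsilon-\frac32\log N\to\infty$, there are unbiased, fully $\epsilon$-private algorithms with $R_2\to0$.*

*Proof.* As $\epsilon\to\infty$, (3) gives $\theta^3/3\sim\pi e^{-\epsilon}$, and so

$$1-m\sim\tfrac12(3\pi)^{2/3}e^{-2\epsilon/3}. \tag{9}$$

(i) We may take $\epsilon=(\frac32-\eta)\log N$. Lemma 3(a) gives $|\varphi_\nu(\omega)|\le m+1/N$ for $\omega\ge\Omega_N$. By (9), $J(\Omega_N)\le\Omega_N\exp(-cN^{2\eta/3})$. The constants in (7) do not depend on $\epsilon$, so the claim follows.

(ii) Spend budget $1$ on the average $Y$ of (8), and let $Y'$ be its projection onto $[0,1]^d$. Independently draw $\xi$ from the density $f_0=\|\hat g\|/V_0$, where $V_0=\int\|\hat g\|$. Compute $Z$ as in Algorithm 1, with budget $\epsilon-1$ and $n=N^2u^2$ for every $\xi$. Output

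$$F(Y')+\mathrm{Re}\Big[\frac{\hat g(\xi)}{f_0(\xi)}\big(Z-e^{\mathrm i\langle\xi,Y'\rangle}\big)\Big].$$

Privacy follows by composition. The subtracted term has mean $F(Y')$ given $Y'$, so (6) shows that the output is unbiased. Let $m'$ be the constant (3) at budget $\epsilon-1$. By (6) and (8),

$$R_2\le\frac C{\sqrt N}+V_0\big(e^{1/N}m'^{-2N}-1\big)^{1/2}+V_0\Big(\int f_0(\xi)\min\Big\{4,\frac{C\|\xi\|_1^2}N\Big\}d\xi\Big)^{1/2}.$$

The second term tends to zero by (9), and the third by dominated convergence. □

Laplace noise of scale $\iota$ gives privacy level $\delta/\iota$ for all $\delta$ at once. No unbiased algorithm with bounded error has such a guarantee for its transcript.

**Theorem V.5.** *Fix the MDP, $N\ge3$ and $\iota>0$. No algorithm with $B=0$ and $R_1<\infty$ is $(\delta/\iota)$-private at distance $\delta$ for every $\delta\in(0,1]$.*

*Proof.* Let $\delta\to0$, with $\epsilon=\delta/\iota$ and $\Omega=100\log^2(1/\delta)$. By (4), $m\le(e^\epsilon-1)/\pi\le C\delta$. Lemma 3(a) then gives $J(\Omega)\le\Omega(C\delta)^{N-1}$. If $B=0$, (7) implies

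$$c_1\le N(1+\sqrt NR_1)\,C^{N-1}\Omega^2\delta^{N-2}.$$

The right side tends to zero, a contradiction. □

## VI. Conclusion

We have shown that the accuracy statement of DP-*QD*-Learning cannot be combined with a fixed privacy budget for the whole transcript as the network grows. Zero bias costs error $(\sec\theta)^N/N$ up to polylogarithmic factors, whatever the noise, step sizes or communication pattern. Vanishing error requires either the bias of Theorem V.3 or a budget of about $\frac32\log N$.

The exact logarithmic factor and the best dependence on the size of the MDP remain open. Our upper bounds use the known kernel. Our lower bounds do not cover approximate differential privacy, secret keys or links hidden from the eavesdropper.

## VII. Proof of Lemma 1

Let $1<p\le2$ and $q=p/(p-1)$. By M. Riesz's theorem, the Hilbert transform has norm at most $Cq$ on $L^p(\mathbb R)$, with $C$ absolute [17, Sec. 5.1]. Multiplying an $L^2$ function by the indicator of a half-space through the origin acts on its Fourier transform as $\frac12(I\pm\mathrm i\mathcal H)$. Here $\mathcal H$ is the Hilbert transform in the normal direction. This operation therefore increases the $L^p$ norm of the transform by a factor of at most $Cq$.

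Consider one coordinate of $g$, still denoted by $g$. Let $\ell_1,\dots,\ell_{k'}$, $k'\le k$, be the distinct linear forms in (1). The function $g$ is Lipschitz with compact support, and almost everywhere

$$\partial_lg=\sum_{t=1}^{k'}\partial_l(\chi_0\ell_t)\prod_{t'\ne t}\mathbf 1\{\ell_t>\ell_{t'}\}.$$

The transforms of the functions $\partial_l(\chi_0\ell_t)$ are Schwartz, so their $L^p$ norms are bounded uniformly in $p$. Thus $\|\xi\|_1\hat g(\xi)$ has $L^p$ norm at most $Cq^k$. For $q\ge d+1$, Hölder's inequality gives

$$\int_{\|\xi\|_1>\Lambda}|\hat g|\le Cq^k\Big(\int_{\|\xi\|_1>\Lambda}\|\xi\|_1^{-q}d\xi\Big)^{1/q}\le Cq^k\Lambda^{-1+d/q}.$$

Taking $q=d+1+\log\Lambda$ proves the tail bound. Since $\hat g$ is also bounded, it is integrable. Fourier inversion holds everywhere because $g$ is continuous. □

## VIII. Proof of Lemma 2

In this section, constants depend only on the MDP.

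*Step 1: A corner in every MDP.* Fix $(s,a)$, a state $s'$ with $P(s'|s,a)>0$, and an action $a'$. Draw $x_1,\dots,x_N$ independently from $\nu_0$, and put $X=\sum_jx_j$. Give agent $j$ the deterministic reward $(1+\delta x_j)/2$ at $(s',a')$, and $1/2$ elsewhere. Condition (2) applies to every change in a single $x_j$.

Let $\mu_+$ and $\mu_-$ be the largest and smallest values of $\mu^\pi_{s,a}(s',a')$. Comparing a policy that chooses $a'$ at $s'$ with one that does not gives $\mu_+-\mu_-\ge\gamma P(s'|s,a)>0$. We now drop the subscript $(s,a)$. With $\alpha=1/(2(1-\gamma))$, (1) becomes

$$Q^*-\alpha=\frac\delta{4N}\big[(\mu_++\mu_-)X+(\mu_+-\mu_-)|X|\big]. \tag{10}$$

In particular, $\mathbb E|Q^j-\alpha|\le R_1+C/\sqrt N$.

*Step 2: The posterior.* The pairs $(x_j,U_j)$ are independent given $U_0$. Given the past transcript, each new message is a function of one pair, so conditioning on it preserves independence. By induction and martingale convergence, the pairs are independent given $T$.

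Let $\nu_j$ be the law of $x_j$ given $T$. For dyadic intervals $I,I'$ of positive $\nu_0$-mass, integrating (2) gives

$$\mathbb P(T\in O\mid x_j\in I)\le e^\epsilon\,\mathbb P(T\in O\mid x_j\in I')$$

for all $O$. Hence, almost surely, $\nu_j(I)/\nu_0(I)\le e^\epsilon\nu_j(I')/\nu_0(I')$ for all such pairs. Refining the dyadic partition shows that $\nu_j\in\mathcal P_\epsilon$.

*Step 3: A test function.* Let $p_N$ be the density of $X$. We have $|\varphi_{\nu_0}(\omega)|\le|\sin(\omega/2)/(\omega/2)|$. For $N\ge3$, Fourier inversion therefore gives $\sup p_N\le C/\sqrt N$ and $\sup|p_N'|\le C/N$. The density is even and unimodal, since $X$ is a convergent sum of independent symmetric uniform variables. Chebyshev's inequality then gives $p_N(0)\ge c/\sqrt N$.

Fix a nonzero smooth $\chi$ supported in $(1,2)$, with $0\le\chi\le1$. Put

$$w_1(y)=\int\chi(t)\cos(ty)\,dt,\qquad w(y)=\Omega w_1(\Omega y)=\int_\Omega^{2\Omega}\chi(\omega/\Omega)\cos(\omega y)\,d\omega .$$

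The function $w_1$ is even and Schwartz. Therefore $\mathbb E[Xw(X)]=0$ and $\mathbb E|w(X)|\le C/\sqrt N$. Two integrations by parts give

$$\int|y|w_1(y)\,dy=-2\int\chi(t)t^{-2}dt\ne0 .$$

Moreover,

$$\mathbb E[|X|w(X)]=\frac1\Omega\int|y|w_1(y)\,p_N(y/\Omega)\,dy .$$

Replacing $p_N(y/\Omega)$ by $p_N(0)$ changes the last integral by at most $C/(N\Omega)$. If $\Omega\ge C_1/\sqrt N$ with $C_1$ large, the integral thus has modulus at least $c/\sqrt N$. By (10),

$$|\mathbb E[(Q^*-\alpha)w(X)]|\ge\frac{c\delta}{N^{3/2}\Omega}.$$

*Step 4: Comparison with the output.* Step 2 and Hölder's inequality give

$$\big|\mathbb E[w(X)\mid T,x_j,U_j]\big|\le\int_\Omega^{2\Omega}\prod_{l\ne j}|\varphi_{\nu_l}(\omega)|\,d\omega\le J(\Omega).$$

The output $Q^j$ is a function of $(T,x_j,U_j)$. Averaging over $j$ and using Step 1, we get

$$|\mathbb E[(\bar Q-\alpha)w(X)]|\le(R_1+C/\sqrt N)\,J(\Omega).$$

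Conditioning on $x=(x_1,\dots,x_N)$ instead gives

$$|\mathbb E[(\bar Q-Q^*)w(X)]|\le\mathbb E\Big[\big|\mathbb E[\bar Q\mid x]-Q^*\big|\,|w(X)|\Big]\le\frac{CB}{\sqrt N}. \tag{11}$$

The sum of these two upper bounds is at least the lower bound of Step 3. Multiplying by $\sqrt N$ proves (7). □

## IX. Proof of Lemma 3

Write $\varphi_\nu(\omega)=\rho(\omega)e^{\mathrm i\psi}$ with $\rho\ge0$.

*(a)* The function $\varphi_{\nu_0}$ is the product of the factors $\sin(\omega/2l^2)/(\omega/2l^2)$. Those with $l\le\sqrt\omega/2$ have modulus at most $1/2$. Hence $|\varphi_{\nu_0}(\omega)|\le2\cdot2^{-\sqrt\omega/2}$. Define

$$G(y)=(\cos y-m)+(e^\epsilon-1)(\cos y-m)_+ .$$

Its mean over a period is $-m+(e^\epsilon-1)(\sin\theta-\theta\cos\theta)/\pi$, which vanishes by (3). It is $e^\epsilon$-Lipschitz. By Parseval's identity and the Cauchy–Schwarz inequality, its Fourier coefficients have absolute sum at most $2e^\epsilon$. Integrating its Fourier series gives

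$$\Big|\int G(\omega x-\psi)\,d\nu_0(x)\Big|\le4e^\epsilon2^{-\sqrt\omega/2}. \tag{12}$$

Since $1\le h\le e^\epsilon$,

$$D(x):=G(\omega x-\psi)-h(x)\big(\cos(\omega x-\psi)-m\big)\ge0 .$$

The subtracted term has $\nu_0$-integral $\bar h(\rho-m)$, and $\bar h\ge1$. So (12) proves (a).

*(b)* Since $\nu\ge e^{-\epsilon}\nu_0$,

$$1-\rho^2=\iint\big(1-\cos\omega(x-x')\big)\,d\nu\,d\nu\ge e^{-2\epsilon}\big(1-|\varphi_{\nu_0}(\omega)|^2\big)\ge c\min\{\omega^2,1\}.$$

Now use $\rho\le\exp(-(1-\rho^2)/2)$.

*(c)* We first show that $\rho$ is strongly concave wherever $\omega$ is large and $\rho$ is close to $m$. For $l=0,1,2$, put $b_l=\int x^l\cos(\omega x-\psi)\,d\nu$. Then $b_0=\rho$, and

$$\bar h\Big(b_l-m\int x^ld\nu\Big)=\int x^lG(\omega x-\psi)\,d\nu_0-\int x^lD\,d\nu_0. \tag{13}$$

The first integral on the right is $o(1)$ as $\omega\to\infty$, uniformly in $\psi$. This follows from the Riemann–Lebesgue lemma and the absolutely convergent Fourier series of $G$.

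Let $0<\eta<m/2$, and suppose $\rho(\omega)\ge m-\eta$. The case $l=0$ of (13) gives $\int D\,d\nu_0\le e^\epsilon\eta+o(1)$. Since $D\ge0$ and $|x|\le1$, it follows that, uniformly in $\nu$,

$$\Big|b_l-m\int x^ld\nu\Big|\le e^\epsilon\eta+o(1),\qquad l=0,1,2 .$$

Differentiating $\varphi_\nu=\rho e^{\mathrm i\psi}$ gives $\rho\psi'=b_1$ and $\rho''-\rho\psi'^2=-b_2$. Thus

$$\rho''=-b_2+b_1^2/b_0=-m\operatorname{Var}(\nu)+O(\eta)+o(1).$$

Also $\operatorname{Var}(\nu)\ge e^{-\epsilon}\operatorname{Var}(\nu_0)$. We can therefore fix $\eta$, $c$ and $\omega_0$, depending only on $\epsilon$, such that $\rho''(\omega)\le-2c$ whenever $\omega\ge\omega_0$ and $\rho(\omega)\ge m-\eta$.

For large $N$, we have $\Omega_N\ge\omega_0$, and (a) gives $\rho\le m+1/N$ on $[\Omega_N,2\Omega_N]$. Divide this range into intervals of length between $\eta/4$ and $\eta/2$. Call an interval *high* if $\rho>m-\eta/2$ somewhere on it.

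The function $\rho$ is $1$-Lipschitz, so $\rho\ge m-\eta$ throughout a high interval. The density of $\nu$ is bounded by a constant, so Plancherel's theorem gives $\int\rho^2\le C$. Hence the number of high intervals is bounded by a constant.

Let $\omega_*$ maximize $\rho$ on a closed high interval. On that interval, strong concavity gives

$$\rho(\omega)\le m+1/N-c(\omega-\omega_*)^2\le(m+1/N)\,e^{-c(\omega-\omega_*)^2/2}.$$

Each high interval therefore contributes at most $Cm^N/\sqrt N$ to $\int\rho^{N-1}$. The other intervals together contribute at most $\Omega_N(m-\eta/2)^{N-1}$, which is smaller for large $N$. This proves (c). □
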